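\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Exp}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bN}{{\bf N}}
\newcommand{\bc}{{\bf c}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cW}{{\cal W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{{\rm op}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\title{Confounding Is Not Overfitting:\\ Causal Learning in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a target variable is influenced by a $d$-dimensional predictor and, additively, by $\ell$ hidden sources with randomly oriented weights. The sources may act on the predictor in any way. Such confounding is known to resemble overfitting a sample of size $\ell$, which suggests that only function classes of capacity below $\ell$ can be learned causally. I show that there is no such barrier. If the predictor is a Lipschitz image of a Gaussian vector, then \emph{every bounded Lipschitz causal function} can be recovered from the observational distribution, with an error that tends to zero in $\ell$ \emph{uniformly in $d$}. Neither the number of sources nor the strength of confounding needs to be known.

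Further, I determine exactly which compact families of multi-index models with Gaussian inputs are learnable in this sense. The only obstruction is a direction along which a link function is linear or quadratic. Thus a sigmoid can be deconfounded in any dimension, while a linear function cannot. Least squares regression does not achieve this with any penalty.
\end{abstract}

\section{Introduction}

Regressing a target $Y$ on a predictor $\bX=(X_1,\dots,X_d)$ will usually miss the causal influence of $\bX$ when hidden variables act on both. One assumption that helps without further data is that the hidden influence is \emph{dense}: it comes from many sources whose effects on $Y$ are not coordinated. \citet{Janzing19}, building on \citet{JS18}, observed that a linear model of this kind behaves like an unconfounded sample whose size is the number $\ell$ of sources. He concluded that regularization tempers confounding. He also proved a `causal generalization bound' for non-linear function classes, which is informative when their `correlation dimension' is small compared to $\ell$.

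Later work has refined this picture. For linear models, \citet{Vankadara22} computed the causal risk of Ridge regression and \citet{Rendsburg22} estimated the strength of confounding consistently. For a related model of random perturbations, \citet{LR25} found that non-parametric regression behaves as if the sample size were reduced. Spectral deconfounding \citep{Cevid20,Scheidegger23} does handle $d\gg\ell$, but it assumes a sparse linear or sparse additive causal function and a linear influence of the confounder on $\bX$.

Here I ask whether $\ell$ really limits what can be learned in the way that a sample size does. To make the question precise, we compare two scenarios.

\paragraph{Scenario 1: $\ell$ samples, no confounding}
Let $\bX$ be standard Gaussian and $Y=\tanh\ip{a}{\bX}$ for a uniformly random unit vector $a$. A sample of size $\ell$ reveals only the projection of $a$ onto the span of the observed inputs, and this is negligible if $d\gg\ell$. So not even a single neuron can be learned from a number of samples that is independent of $d$.

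\paragraph{Scenario 2: infinitely many samples, $\ell$ hidden sources}
This is the model of Section~6 in \citet{Janzing19}. The confounder $\bZ=(Z_1,\dots,Z_\ell)$ is centred and has identity covariance. Its influence on $\bX$ is \emph{arbitrary and unknown}. The target is
\[
Y=Y'+\bZ\bc ,
\]
where $Y'$ has finite variance and is independent of $\bZ$ given $\bX$. After everything else has been fixed, $\bc$ is drawn uniformly from the sphere of radius $\sqrt V$ in $\R^\ell$. Probabilities in our theorems refer to this draw. The learner receives $P_{\bX,Y}$ and seeks the \emph{causal function} $g(x):=\Exp[Y'|\bX=x]=\Exp[Y|do(\bX=x)]$.

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the norm of $L^2(P_\bX)$. Then $\|f-g\|^2$ is the excess squared loss of $f$ under interventions drawn from $P_\bX$. Regression yields
\begin{equation}\label{eq:h}
h(x):=\Exp[Y|\bX=x]=g(x)+\eta(x),\qquad \eta:=\sum_{j=1}^\ell c_j\varphi_j,\qquad \varphi_j(x):=\Exp[Z_j|\bX=x].
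\end{equation}
Since conditional expectation is a contraction, all $b\in\R^\ell$ and $f\in L^2(P_\bX)$ satisfy
\begin{equation}\label{eq:bessel}
\Big\|\sum_j b_j\varphi_j\Big\|\le |b|\qquad\text{and, by duality,}\qquad \sum_j\ip{\varphi_j}{f}^2\le\|f\|^2 .
\end{equation}
Our positive results use nothing else about the influence of $\bZ$ on $\bX$. Note that the bias $\|\eta\|$ can equal $\sqrt V$ however large $\ell$ is.

\medskip
The two scenarios turn out to be very different. In scenario 2, a number of sources that is independent of $d$ suffices to learn the entire class of bounded Lipschitz functions. The reason is that $\eta$ is linear in $\bc$. As we will see, it is therefore nearly affine in every smooth feature of $\bX$ that depends on $\bc$, and a bounded function cannot imitate this. That non-linearity helps causal inference is familiar from additive noise models \citep{Hoyer09}. There, however, it works through the independence of noise and cause, which is not available here.

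Section~\ref{sec:flat} explains the mechanism for shift interventions, where it gives explicit rates. Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}. Section~\ref{sec:limits} describes how much non-linearity is needed and shows that regularization cannot exploit it. The longer proofs are in the appendix.

\section{Dense confounding is flat}\label{sec:flat}

In this section we assume that $P_\bX$ \emph{has a Gaussian component}. This means that it is the law of $\bX_0+\bN$, where $\bN$ is standard Gaussian and independent of an arbitrary vector $\bX_0$.\footnote{This is only a smoothness property of $P_\bX$. We do not assume that $\bX$ contains noise that is independent of $\bZ$. It may be a deterministic function of $\bZ$.} For $f\in L^2(P_\bX)$ put
\[
f^\sharp(t):=\Exp f(\bX+t).
\]
Then $g^\sharp(t)$ is the mean of $Y$ after the intervention that shifts $\bX$ by $t$, and $h^\sharp(t)$ is what regression predicts for it. To \emph{choose} a good intervention we need $g^\sharp$ uniformly in $t$, and $h^\sharp$ does not provide this. For instance, if $\bZ$ consists of the first $\ell$ coordinates of a standard Gaussian $\bX$, the error is $\eta^\sharp(t)=\sum_j c_jt_j$, which reaches $\sqrt V$ on the unit ball.

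In this example the error is linear. Our first result says that no influence of $\bZ$ on $\bX$ can make it much more complicated.

\begin{Theorem}[shape of the confounding term]\label{thm:shape}
Let $P_\bX$ have a Gaussian component and $|g|\le1$. There is an orthogonal projection $P$ on $\R^d$ of rank at most $\sqrt\ell$, not depending on $\bc$, with the following property. For every $R\ge1$, with probability at least $1-2e^{-\sqrt\ell}$, all $|t|\le R$ satisfy
\begin{equation}\label{eq:shape}
|g^\sharp(t)-g^\sharp(Pt)|+\big|\eta^\sharp(t)-\ip{\nabla\eta^\sharp(Pt)}{t-Pt}\big|\;\le\; C(1+\sqrt V)\,e^{CR^2}\ell^{-1/4},
\end{equation}
where $C$ is an absolute constant.
\end{Theorem}

Hence $g^\sharp\approx h^\sharp\circ P$ for a projection along whose kernel $h^\sharp$ is nearly affine. The latter property is observable, but many projections may have it. So we need to compare any two of them. Write $\Delta_wH(t):=H(t+w)-H(t)$.

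\begin{Definition}[flat and admissible projections]
Let $H$ be a real function on a real Hilbert space. An orthogonal projection $P$ is \emph{$(R,\delta)$-flat} for $H$ if $|\Delta_w^2H(t)|\le\delta$ whenever $w\in\ker P$, $|w|\le1$ and $|t|\le R$. For an integer $n\ge 1$, it is \emph{$n$-admissible} if it is $(2n+8,n^{-6})$-flat and $|H(Pt)|\le2$ for $|t|\le2n+8$.
\end{Definition}

\begin{Lemma}[comparing two flat projections]\label{lem:two}
Let $H$ be $\Lambda$-Lipschitz on the unit ball and let $n\ge1$ be an integer.
\begin{enumerate}
\item[(a)] If $P$ and $P'$ are $(R,\delta)$-flat, there is an orthogonal projection $\Pi$ such that both $F=H\circ P$ and $F=H\circ P'$ satisfy
\begin{align*}
|F(\Pi t)-H(\Pi t)|&\le\Lambda/n &&\text{for } |t|\le1,\\
|\Delta_v^3F(t)|&\le16n^3\delta &&\text{for } v\in\ker\Pi,\ |v|\le1,\ |t|\le R-7 .
\end{align*}
\item[(b)] If $P$ and $P'$ are $n$-admissible, then $|H(Pt)-H(P't)|\le(52+2\Lambda)/n$ for $|t|\le1$.
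\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Put $Q=I-P$ and $Q'=I-P'$. Let $\Pi$ be the spectral projection of $Q+Q'$ for the interval $[0,n^{-2}]$. Then $|Q\Pi t|^2+|Q'\Pi t|^2\le|t|^2/n^2$, which gives the first bound.

Now take $v\in\ker\Pi$ with $|v|\le1$, and solve $(Q+Q')y=v$ in $\ker\Pi$. We have $|Q'y|^2\le\ip{y}{v}\le n^2$ and $Pv=Q'y-QQ'y$. So $u:=Pv/n$ equals $w+w'$ with $w\in\ker P$, $w'\in\ker P'$ and $|w|,|w'|\le1$. With $T$ denoting translation,
\[
\Delta_u=T_{w'}\Delta_w+\Delta_{w'}.
\]
Each of the eight terms in the cube of this operator contains $\Delta_w^2$ or $\Delta_{w'}^2$. Hence $|\Delta_u^3H(t)|\le16\delta$ for $|t|\le R-4$. Since $\Delta_{Pv}=\sum_{j<n}T_u^j\Delta_u$, the second bound follows for $H\circ P$. The argument for $H\circ P'$ is symmetric.

(b) Let $v=t-\Pi t$ and $a_j=F(\Pi t+jv)$ for $0\le j\le2n$. Then $|a_j|\le2$, and the third differences of this sequence are at most $16n^{-3}$ in absolute value. Newton's formula gives
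\[
a_j=a_0+j(a_1-a_0)+\tbinom j2(a_2-2a_1+a_0)+r_j,\qquad |r_j|\le 16n^{-3}j^3/6 .
\]
Eliminating the second difference between $j=n$ and $j=2n$ yields
\[
2n^2(a_1-a_0)=2(2n-1)(a_n-a_0-r_n)-(n-1)(a_{2n}-a_0-r_{2n}).
\]
The right side is at most $52n$ in absolute value. So $|F(t)-F(\Pi t)|\le26/n$, and both $H(Pt)$ and $H(P't)$ are within $(26+\Lambda)/n$ of $H(\Pi t)$.
\end{proof}

The sets of $n$-admissible projections for $h^\sharp$ are compact and decrease in $n$. Let $\hat P$ belong to all those that are non-empty, and put $\hat\theta:=h^\sharp\circ\hat P$. If all are empty, put $\hat\theta:=0$. This rule involves neither $\ell$ nor $V$.

\begin{Theorem}[effects of all shifts]\label{thm:shift}
Let $P_\bX$ have a Gaussian component, let $g$ be any measurable function with $|g|\le1$, and let $\ell\ge2$. With probability at least $1-2e^{-\sqrt\ell}$,
\[
\sup_{|t|\le1}|\hat\theta(t)-g^\sharp(t)|\le\frac{C_V}{\sqrt{\log\ell}},
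\]
where $C_V$ depends only on $V$.
\end{Theorem}

\begin{proof}
The left side is at most $3$, so we may assume that $\ell$ is large. Let $n=\lfloor\kappa\sqrt{\log\ell}\rfloor$ for a small absolute constant $\kappa$, and let $R=2n+10$. Then the right side $\delta$ of \eqref{eq:shape} is at most $n^{-6}/4$. On the event of Theorem~\ref{thm:shape}, for $|t|\le R$, the function $h^\sharp$ is within $\delta$ of one that is affine along $\ker P$, and $|h^\sharp(Pt)-g^\sharp(t)|\le2\delta$. Thus $P$ is $n$-admissible, and so is $\hat P$. By \eqref{eq:point} in the appendix, $h^\sharp$ is $3(1+\sqrt V)$-Lipschitz on the unit ball. Now apply Lemma~\ref{lem:two}(b).
\end{proof}

The rate is slow, but no method that uses polynomially many samples in $\ell$ can improve its order. Section~\ref{app:dich} shows that $S$ samples leave a worst-case error of order at least $1/\sqrt{\log S}$ whenever $d>\ell$.

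\section{Learning every bounded Lipschitz mechanism}\label{sec:main}

In high dimension, approximate knowledge of $g^\sharp$ does not determine $g$. Let $\bX$ be standard Gaussian, and let $A$ be a traceless symmetric matrix with unit Frobenius norm and tiny eigenvalues. Then bounded shifts hardly affect $\tanh(x^TAx)$. On the other hand, $x^TAx$ is itself almost Gaussian and almost independent of any linear feature, so it behaves like one more coordinate. The idea is to apply Lemma~\ref{lem:two} in the space of \emph{all} such coordinates.\footnote{Writing Gaussian polynomials as polynomials in almost Gaussian ones is due to \citet{DS14}; see also \citet{HMP23}. The appendix derives the limiting form of this decomposition that we need.}

We first fix notation \citep[see][]{Janson97}. Let $\gamma_d$ be the standard Gaussian measure, and let $\cH_k\subset L^2(\gamma_d)$ be the span of the Hermite polynomials ${\rm He}_\alpha$ of total degree $k$. Elements of $\cH_k$ are called \emph{homogeneous} of degree $k$, and $f_k$ denotes the component of $f$ in $\cH_k$. A subspace is \emph{graded} if it is spanned by homogeneous elements. The \emph{Wick product} $y\diamond z$ of $y\in\cH_a$ and $z\in\cH_b$ is $(yz)_{a+b}$. For $x\in\cH_k$ and $0<a<k$, define an operator $x^{[a]}:\cH_{k-a}\to\cH_a$ by
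\[
\ip{x^{[a]}z}{y}=\ip{x}{y\diamond z}.
\]
Up to a constant factor, this is the symmetric tensor of Hermite coefficients of $x$, arranged as a matrix. Its transpose is $x^{[k-a]}$, and its Hilbert--Schmidt norm satisfies
\begin{equation}\label{eq:hs}
\|x^{[a]}\|_{\rm HS}^2=\tbinom ka\|x\|^2\le2^k\|x\|^2 .
\end{equation}

\begin{Definition}[explanation]\label{def:expl}
A function $f$ \emph{explains $h$ to depth $n$} if there are graded spaces $D_1\subset\dots\subset D_n$ of polynomials of degree at most $n$ with the properties below. Here $P_i$ is the orthogonal projection onto $D_i$, $Q_i=I-P_i$, and $e=h-f$.
\begin{enumerate}
\item[(E1)] $1,f_1,\dots,f_n\in D_1$, and $\|P_ne\|\le1/n$.
\item[(E2)] $\|Q_1e_k^{[a]}Q_1\|_\op\le1/n$ for $0<a<k\le n$.
\item[(E3)] For $i<n$ and homogeneous $x,y\in D_i$, the product $x\diamond y$ lies in $D_{i+1}$ if its degree is at most $n$, and $\|Q_{i+1}x^{[a]}\|_\op\le\|x\|/n$ for $0<a<\deg x$.
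\end{enumerate}
\end{Definition}

One should think of the $D_i$ as the features that were fixed before $\bc$ was drawn. By (E1), $f$ is built from them and the residual is almost orthogonal to them. By (E2), the residual contains no product of two other features, which is the analogue of flatness. By (E3), the fixed features are approximately closed under forming products and taking factors.

For a compact class $\cF\subset L^2(\gamma_d)$, our procedure for removing the flat part of the regression function reads:

\medskip
\noindent{\bf DeFlat}
\begin{enumerate}\itemsep0pt
\item {\bf Input:} the regression function $h$ and the class $\cF$.
\item Let $\cF^0=\cF$. For $n\ge1$, let $\cF^n$ be the closure of the set of $f\in\cF$ that explain $h$ to depth $n$.
\item {\bf Output:} any $\hat g$ that lies in all non-empty sets $\cF^n$.
\end{enumerate}

Truncating a chain $(D_i)$ in length and degree shows that the compact sets $\cF^n$ decrease, so an output exists. Two lemmas justify the procedure.

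\begin{Lemma}[the causal function is an explanation]\label{lem:exist}
For all $n,\epsilon,V$ there is $\ell_0$ such that the following holds for all $\ell\ge\ell_0$ and all $d$. If $g,\varphi_1,\dots,\varphi_\ell\in L^2(\gamma_d)$ and \eqref{eq:bessel} holds, then with probability at least $1-\epsilon$ the function $g$ explains $g+\sum_jc_j\varphi_j$ to depth $n$.
\end{Lemma}

Let $\cF_{d,L}$ be the class of all $L$-Lipschitz functions $\R^d\to[-1,1]$. It is compact in $L^2(\gamma_d)$ by the Arzel\`a--Ascoli theorem.

\begin{Lemma}[bounded explanations agree]\label{lem:unique}
For all $\epsilon,L,B>0$ there is $n$ such that the following holds for all $d$. If $\|h\|\le B$ and $g,g'\in\cF_{d,L}$ both explain $h$ to depth $n$, then $\|g-g'\|\le\epsilon$.
\end{Lemma}

Together they give the main result.

\begin{Theorem}[causal learning in any dimension]\label{thm:main}
For all $\epsilon,L,V>0$ there is a number $\ell_0=\ell_0(\epsilon,L,V)$ with the following property. Consider scenario 2 with any dimension $d$, any $\ell\ge\ell_0$, and any influence of $\bZ$ on $\bX$. Let $P_\bX$ be the image of a standard Gaussian measure under a $1$-Lipschitz map, and let $g$ be $L$-Lipschitz with $|g|\le1$. Then an estimator $\hat g$ that uses only $P_{\bX,Y}$ and $L$ satisfies
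\[
\|\hat g-g\|\le\epsilon\qquad\text{with probability at least }1-\epsilon .
\]
\end{Theorem}

\begin{proof}
First let $P_\bX=\gamma_d$, and run DeFlat on $\cF_{d,L}$. Choose $n$ by Lemma~\ref{lem:unique} with $B=1+\sqrt V$, and then $\ell_0$ by Lemma~\ref{lem:exist}. With probability at least $1-\epsilon$, the function $g$ explains $h$ to depth $n$. In that case $\cF^n$ is non-empty and lies within distance $\epsilon$ of $g$.

In general the learner knows $P_\bX$, and can therefore choose a $1$-Lipschitz map $\Phi$ such that $\Phi(\bN)$ has law $P_\bX$ for a standard Gaussian $\bN$. The map $f\mapsto f\circ\Phi$ is an isometry of the $L^2$ spaces. It preserves \eqref{eq:h}, \eqref{eq:bessel} and the assumptions on $g$. So we can estimate $g\circ\Phi$ as before. Taking the conditional expectation given $\Phi(\bN)$ does not increase the error.
\end{proof}

After rescaling, the theorem covers all Gaussian predictors, uniform distributions on cubes, all strongly log-concave distributions \citep{Caffarelli00}, and distributions produced by Lipschitz generative networks from Gaussian noise. The causal function may depend on all $d$ variables through interactions of any order. Its class has infinite pseudo-dimension, and its correlation dimension can equal $\ell$.

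\section{Which non-linearity is needed, and why regularization misses it}\label{sec:limits}

Throughout this section $\bX$ is standard Gaussian. Call classes $(\cF_d)_d$ \emph{causally learnable in any dimension} if for all $\epsilon,V$ there is $\ell_0$ such that, for all $\ell\ge\ell_0$ and all $d$, some estimator achieves $\|\hat g-g\|\le\epsilon$ with probability at least $1-\epsilon$ in every model with $g\in\cF_d$.

For a set $\cG\subset L^2(\gamma_m)$ of link functions, consider the multi-index class
\[
\cF_d(\cG):=\{x\mapsto G(Ax)\;:\;G\in\cG,\ A\in\R^{m\times d},\ AA^T=I\}.
\]
A unit vector $u\in\R^m$ is a \emph{quadratic direction} of $G$ if $G$ is a polynomial of degree at most two along almost every line parallel to $u$, but is not constant along almost every such line. In terms of $G^\sharp(s)=\Exp G(\bN+s)$, this says that $\partial_u^3G^\sharp\equiv0$ and $\partial_uG^\sharp\not\equiv0$.

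\begin{Theorem}[characterization for multi-index models]\label{thm:dich}
Let $\cG\subset L^2(\gamma_m)$ be compact. The classes $\cF_d(\cG)$ are causally learnable in any dimension if and only if no $G\in\cG$ has a quadratic direction. In that case DeFlat learns them. Otherwise, for every $V>0$ there is $\kappa>0$ such that, for all $\ell$ and $d\ge\ell+m$, every estimator errs by at least $\kappa$ with probability at least $1/2$ in some model.
\end{Theorem}

So the single-index links $\tanh u$, ${\rm sign}\,u$, $\max(u,0)$ and $u^3$ are learnable, while $u$ and $u^2$ are not. In particular, boundedness cannot simply be dropped from Theorem~\ref{thm:main}. The failure at degree \emph{two} has a simple cause: the function $\ip{a}{x}\ip{b}{x}$ is linear in $a$ and linear in $b$, so either vector could stem from $\bc$.

One may hope to replace DeFlat with a cleverly chosen regularizer. This is impossible even when the link is known.

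\begin{Theorem}[no penalty suffices]\label{thm:pen}
Let $G:\R^m\to\R$ be Lipschitz and non-constant, and let $V>0$. There is $\kappa>0$ such that the following holds for all $\ell$, all $d\ge\ell+m$, and every penalty $\Omega:L^2(\gamma_d)\to\R\cup\{\infty\}$ that is not identically infinite. In some model with $g\in\cF_d(\{G\})$, with probability at least $1/2$, no minimizer of
\[
\Exp[(Y-f(\bX))^2]+\Omega(f)
\]
satisfies $\|f-g\|<\kappa$.
\end{Theorem}

The penalty need not be convex and may depend on $G,d,\ell$ and $V$. Restricting least squares to an arbitrary function class is a special case.

\section{What remains of the analogy?}

For linear models, the analogy between confounding and overfitting describes a real limitation. Theorem~\ref{thm:dich} shows that linear models are exceptional in this respect. An infinite confounded sample reveals the shape of the regression function, and the confounder has little freedom to choose that shape. It is then the \emph{simple} part of the fit, the part that is affine in some feature, that deserves suspicion.

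The results have clear limits. They concern the population limit, and I do not claim that the procedures are computationally efficient. Lemma~\ref{lem:unique} is proved by a limiting argument, so I have no explicit bound on $\ell_0$ in Theorem~\ref{thm:main}. Above all, the confounder must enter $Y$ additively and linearly. If $Y=\tanh(\bZ\bc)$ and $\bZ$ is part of $\bX$, the observational distribution is that of an unconfounded neuron, and no method can tell the difference.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:shape}}

We bound the supremum by PAC-Bayesian smoothing \citep{Catoni07}. \citet{AdenAli25} used this method to reprove the estimates of \citet{Latala06} for Gaussian tensors of fixed order. Smoothing in the complex domain lets us treat all orders at once. Throughout, $t$ is real, $|t|\le R$, and $\lesssim$ hides a factor $Ce^{CR^2}$.

\paragraph{Entire functions}
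Let $\zeta$ have $d$ independent standard complex Gaussian entries, and put $\|F\|_*^2=\Exp|F(\zeta)|^2$ for entire $F$. The monomials $t^\alpha/\sqrt{\alpha!}$ are orthonormal for this norm. The function $f^\sharp$ is the Gaussian smoothing of $y\mapsto\Exp f(\bX_0+y)$, and smoothing sends ${\rm He}_\alpha$ to $t^\alpha$. Hence $f^\sharp$ is entire and $\|f^\sharp\|_*\le\|f\|$. For $\beta>0$ and unit vectors $u$, Cauchy--Schwarz applied to the power series gives
\begin{equation}\label{eq:point}
|F(t)|^2\le e^{|t|^2/\beta^2}\Exp|F(\beta\zeta)|^2,\qquad |\partial_uF(t)|^2\le(1+|t|^2)e^{|t|^2}\|F\|_*^2 .
\end{equation}
Let $\zeta'$ be an independent copy of $\zeta$. Apply the first bound with $\beta=\sqrt3/2$ to $F(\zeta'/2+\cdot)$ and average over $\zeta'$. This shows $\Exp|F(t+\zeta/2)|^2\lesssim\|F\|_*^2$. Moreover, $\Exp|F(t+\beta\zeta)|^2$ is a power series in $\beta^2$ with non-negative coefficients, the first two being $|F(t)|^2$ and $|\nabla F(t)|^2$. So for $\beta\le1/2$,
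\begin{equation}\label{eq:smooth}
\Exp|F(t+\beta\zeta)|^2\lesssim|F(t)|^2+\beta^2|\nabla F(t)|^2+\beta^4\|F\|_*^2 .
\end{equation}

\paragraph{Choice of the projection}
Consider the quadratic form on $\R^d$ given by
\[
\Gamma(u)=\Exp|\partial_ug^\sharp(\zeta/2)|^2+\frac1\ell\sum_j\Exp|\nabla^2\varphi_j^\sharp(\zeta/2)\,u|^2 .
\]
Expanding in monomials shows that its trace is at most $\max_kk4^{1-k}+\max_kk(k-1)4^{2-k}=3$. Let $P$ project onto its $\min(d,\lfloor\sqrt\ell\rfloor)$ leading eigenvectors, and let $Q=I-P$. Then $\Gamma(u)\le3\ell^{-1/2}|u|^2$ on $\ker P$. By \eqref{eq:point}, all $u\in\ker P$ satisfy
\begin{equation}\label{eq:kernel}
|\partial_ug^\sharp(t)|^2+\frac1\ell\sum_j|\nabla^2\varphi_j^\sharp(t)\,u|^2\lesssim\ell^{-1/2}|u|^2 .
\end{equation}
Integrating from $Pt$ to $t$ bounds the first term of \eqref{eq:shape}.

\paragraph{The remainder}
Put $B_j(t)=\varphi_j^\sharp(t)-\ip{\nabla\varphi_j^\sharp(Pt)}{Qt}$. In coordinates adapted to $P$, this deletes the monomials of degree exactly one in the $\ker P$ variables, which is an orthogonal projection for $\|\cdot\|_*$. By \eqref{eq:bessel} and \eqref{eq:point} we therefore have
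\[
\|B_j\|_*\le1,\qquad \sum_jB_j(t)^2\lesssim1,\qquad \sum_j|\partial_u\varphi_j^\sharp(t)|^2\lesssim1\quad\text{for }|u|=1 .
\]
Differentiating $B_j$ gives
\[
\nabla B_j(t)=\int_0^1\nabla^2\varphi_j^\sharp(Pt+sQt)\,Qt\,ds-P\nabla^2\varphi_j^\sharp(Pt)\,Qt+P\nabla\varphi_j^\sharp(Pt).
\]
Use \eqref{eq:kernel} for the first two terms and ${\rm rank}\,P\le\sqrt\ell$ for the third. This gives $\frac1\ell\sum_j|\nabla B_j(t)|^2\lesssim\ell^{-1/2}$. With $v(z)=\frac1\ell\sum_j|B_j(z)|^2$ and $\beta=\ell^{-1/4}/2$, inequality \eqref{eq:smooth} now yields
\[
\Exp\,v(t+\beta\zeta)\lesssim1/\ell .
\]

\paragraph{The supremum}
Write $\bc=\sqrt V\xi$ and $B=\sum_j\xi_jB_j$. The second term of \eqref{eq:shape} is $\sqrt V|B(t)|$. A uniform unit vector satisfies $\Exp e^{\ip b\xi}\le e^{|b|^2/(2\ell)}$. So for $\lambda=\ell^{3/4}$, the two random variables
\[
M_\pm=\Exp_\zeta\exp\big(\pm\lambda\,{\rm Re}\,B(\beta\zeta)-\lambda^2v(\beta\zeta)/2\big)
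\]
have mean at most one. With probability at least $1-2e^{-\sqrt\ell}$, both are at most $e^{\sqrt\ell}$.

The law of $t+\beta\zeta$ has relative entropy $|t|^2/\beta^2$ with respect to that of $\beta\zeta$. Also $\Exp_\zeta B(t+\beta\zeta)=B(t)$ by the mean value property. Hence the Donsker--Varadhan inequality gives, simultaneously for all $t$,
\[
\pm\lambda B(t)\le\tfrac12\lambda^2\,\Exp\,v(t+\beta\zeta)+|t|^2/\beta^2+\log M_\pm\lesssim\sqrt\ell .
\]
Dividing by $\lambda$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:exist}}

We construct a chain that does not depend on $\bc$. Put $\sigma^2=V/\ell$ and fix a small $\vartheta>0$. For each pair $0<a<k\le n$, let $M_j=(\varphi_j)_k^{[a]}$ and $\Gamma_{k,a}=\sigma^2\sum_jM_jM_j^T$. By \eqref{eq:bessel} and \eqref{eq:hs},
\begin{equation}\label{eq:matbessel}
\Big\|\sum_jb_jM_j\Big\|_{\rm HS}^2\le2^n|b|^2,\qquad\text{and hence}\qquad\tr\Gamma_{k,a}\le2^nV .
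\end{equation}
Let $D_1$ be spanned by $1,g_1,\dots,g_n$ and by the eigenvectors of all $\Gamma_{k,a}$ with eigenvalue above $\vartheta$. Its dimension is at most $n+1+n^22^nV/\vartheta$.

Given $D_i$, choose a homogeneous orthonormal basis $x_1,\dots,x_r$. To obtain $D_{i+1}$, add all products $x_s\diamond x_{s'}$ of degree at most $n$. Also add the left singular vectors of all $x_s^{[a]}$ with singular value above $1/(n\sqrt r)$. By \eqref{eq:hs}, each of these matrices contributes at most $2^nn^2r$ vectors. Then (E3) holds by Cauchy--Schwarz, and $\dim D_n$ is bounded in terms of $n,V,\vartheta$ alone.

For (E1), the residual is $e=\eta$, and \eqref{eq:bessel} gives $\Exp\|P_n\eta\|^2\le\sigma^2\dim D_n$.

For (E2), fix $k,a$ and put $N_j=Q_1M_jQ_1$ and $N=\sum_jc_jN_j=Q_1\eta_k^{[a]}Q_1$. The fourth moments of $\bc$ are $\ell/(\ell+2)$ times those of a Gaussian vector with covariance $\sigma^2I$. Summing over the three pairings, we get
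\[
\Exp\|N\|_\op^4\le\Exp\tr(NN^T)^2\le\tr\Big(\sigma^2\sum_jN_jN_j^T\Big)^2+\tr\Big(\sigma^2\sum_jN_j^TN_j\Big)^2+\sigma^4\sum_{i,j}\tr(N_iN_j^TN_iN_j^T).
\]
The two matrices in parentheses are dominated by $Q_1\Gamma_{k,a}Q_1$ and $Q_1\Gamma_{k,k-a}Q_1$, respectively. They have norm at most $\vartheta$ and trace at most $2^nV$, so each contributes at most $2^nV\vartheta$.

For the last term, let $\Sigma(pq,rs)=\sigma^2\sum_jN_j(p,q)N_j(r,s)$. By \eqref{eq:matbessel}, this positive semi-definite matrix has norm at most $2^n\sigma^2$ and trace at most $2^nV$. The last term equals
\[
\sum_{p,q,r,s}\Sigma(pq,rs)\,\Sigma(rq,ps)\le\|\Sigma\|_{\rm HS}^2\le4^nV^2/\ell .
\]
By Markov's inequality, (E1) or (E2) fails with probability at most
\[
n^2V\dim D_n/\ell+n^6\big(2^{n+1}V\vartheta+4^nV^2/\ell\big).
\]
Choose first $\vartheta$ small and then $\ell$ large. \qed

\subsection{Proof of Lemma~\ref{lem:unique}}\label{app:unique}

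We use two known facts about Gaussian polynomials.
\begin{itemize}
\item \emph{Hypercontractivity} \citep[Chapter~5]{Janson97}. On polynomials of degree at most $k$, the $L^q$ norm for $q<\infty$ is at most $C_{k,q}$ times the $L^2$ norm, in every dimension.
\item \emph{The fourth moment theorem} \citep{NP05,PT05}. Let $p_{i,n}$, $1\le i\le r$, be homogeneous of fixed degrees $k_i\ge1$, with Gram matrix tending to $I$ as $n\to\infty$. If $\|p_{i,n}^{[a]}(p_{i,n}^{[a]})^T\|_{\rm HS}\to0$ for all $i$ and $0<a<k_i$, then $(p_{1,n},\dots,p_{r,n})$ converges in law to $\gamma_r$.
\end{itemize}
By \eqref{eq:hs}, the last hypothesis holds if $\|p_{i,n}^{[a]}\|_\op\to0$. By hypercontractivity, all moments then converge as well.

Suppose the lemma is false. Then for every $n$ there are a dimension $d_n$ and functions $h^{(n)},g^{(n)},g'^{(n)}$ that satisfy its hypotheses at depth $n$, but with $\|g^{(n)}-g'^{(n)}\|>\epsilon$.

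\paragraph{Step 1: passing to a limit}
Take all limits along a fixed free ultrafilter on the positive integers. The fourth moment theorem applies to such limits too, because any finitely many of them are attained along a common subsequence.

Let $\cA_k$ be the Hilbert space ultraproduct of the spaces $\cH_k$ over $\R^{d_n}$. Its elements are bounded sequences modulo null sequences, with the limiting inner product. Let $\cA$ be the Hilbert sum of the $\cA_k$, $k\ge0$. By \eqref{eq:hs}, the Wick product extends to continuous bilinear maps $\cA_a\times\cA_b\to\cA_{a+b}$. It is associative and commutative.

The homogeneous components of our three sequences define elements $h,g,g'\in\cA$. Every $f\in\cF_{d,L}$ satisfies $\sum_kk\|f_k\|^2=\Exp|\nabla f|^2\le L^2$. So no mass of $g^{(n)}$ or $g'^{(n)}$ escapes to infinite degree, and
\begin{equation}\label{eq:apart}
\|g-g'\|\ge\epsilon .
\end{equation}

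\paragraph{Step 2: the limit is a Gaussian space}
For $k\ge1$, call $p\in\cA_k$ \emph{primitive} if it is orthogonal to $\cA_a\diamond\cA_{k-a}$ for all $0<a<k$. Equivalently, its representatives satisfy $\lim\|p_n^{[a]}\|_\op=0$ for all such $a$. Let $\cP$ be the closed span of the primitives, and let $(p_i)$ be any orthonormal basis of $\cP$ consisting of primitives.

A polynomial $F$ in finitely many $p_i$, evaluated on representatives, defines an element $F(p)\in\cA$ by hypercontractivity. By the fourth moment theorem, inner products of such elements are the same as if the $p_i$ were independent standard Gaussians. In particular, the ${\rm He}_\alpha(p)/\sqrt{\alpha!}$ are orthonormal.

Give $\alpha$ the weight $\sum_i\alpha_i\deg p_i$. We claim that the ${\rm He}_\alpha(p)$ of weight $k$ equal the Wick monomials $p^{\diamond\alpha}$ and span a dense subspace of $\cA_k$. This is clear for $k=0$. Assume it below $k$, and let $\alpha$ have weight $k$. Then ${\rm He}_\alpha(p)$ lies in $\cA_0\oplus\dots\oplus\cA_k$, and by induction it is orthogonal to $\cA_0,\dots,\cA_{k-1}$. So it equals its top component, which is $p^{\diamond\alpha}$. Furthermore, $\cA_k$ is by definition the closed span of primitives and of Wick products of elements of lower degree. This proves the claim.

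We may thus identify $\cA$ with the $L^2$ space of an isonormal Gaussian process over $\cP$. The identification sends polynomials in primitives to the same polynomials in the process, so it does not depend on the basis. For $f\in\cA$ and $t=\sum_it_ip_i\in\cP$, define
\[
f^\sharp(t)=\Exp\big[f\,e^{t-|t|^2/2}\big]=\sum_\alpha\ip{f}{p^{\diamond\alpha}}\,\frac{t^\alpha}{\alpha!}.
\]
As in \eqref{eq:point}, $f^\sharp$ is $3\|f\|$-Lipschitz on the unit ball of $\cP$. Its values on that ball determine $f$.

\paragraph{Step 3: an explanation becomes a flat projection}
Take the chains that show that $g^{(n)}$ explains $h^{(n)}$. For fixed $i$, let $D_i^\infty\subset\cA$ be the closed span of the homogeneous elements that have representatives in the $i$-th spaces of these chains. In each degree, the projection onto $D_i^\infty$ acts on representatives by $P_i$. Let $\cD$ be the closure of $\bigcup_iD_i^\infty$. This is a graded subspace that contains $1$, and Definition~\ref{def:expl} gives, for homogeneous elements $x,y,w,w'$:
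\begin{enumerate}\itemsep0pt
\item[(i)] $g\in\cD$ and $h-g\perp\cD$.
\item[(ii)] $\ip{h-g}{w\diamond w'}=0$ if $w,w'\perp\cD$.
\item[(iii)] $x\diamond y\in\cD$ if $x,y\in\cD$. Also $\ip{x}{w\diamond y}=0$ for every $y$ if $x\in\cD$ and $w\perp\cD$.
\end{enumerate}

Let $x\in\cD$ have degree $k\ge1$ and be orthogonal to all Wick products of two elements of $\cD$ of lower degree. By (iii), $\ip{x}{y\diamond z}$ does not change when $y$ and $z$ are replaced by their projections onto $\cD$. So $x$ is primitive. Let $\cU$ be the closed span of the primitives in $\cD$. By induction on the degree, $\cD$ is the closed span of the Wick monomials in $\cU$.

Choose the basis $(p_i)$ adapted to $\cU$ and to its complement $\cW$ in $\cP$. Let $P$ be the projection of $\cP$ onto $\cU$. By (i), $g$ is the projection of $h$ onto $\cD$, which means
\[
g^\sharp=h^\sharp\circ P .
\]
A monomial with at least two factors from $\cW$ is orthogonal to $\cD$ and has the form $w\diamond w'$ with $w,w'\perp\cD$. By (i) and (ii), it is orthogonal to $h$. So $h^\sharp$ is affine along $\cW$, that is, $P$ is $(R,0)$-flat for every $R$. In the same way, $g'^\sharp=h^\sharp\circ P'$ for a projection $P'$ that is $(R,0)$-flat for every $R$.

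\paragraph{Step 4: using boundedness}
Since $|g^{(n)}|\le1$, every polynomial $F$ in $r$ basis elements satisfies
\[
|\ip{g}{F(p)}|\le\lim_n\Exp|F(p_n)|=\int|F|\,d\gamma_r .
\]
By density, $|\ip{g}{f}|\le\Exp|f|$ for all $f\in\cA$. Taking $f=e^{t-|t|^2/2}$ gives $|g^\sharp|\le1$ on all of $\cP$, and likewise $|g'^\sharp|\le1$. Hence $P$ and $P'$ are $n$-admissible for every $n$. By Lemma~\ref{lem:two}(b), $g^\sharp=g'^\sharp$ on the unit ball. So $g=g'$, which contradicts \eqref{eq:apart}. \qed

\subsection{Proof of Theorem~\ref{thm:dich}}\label{app:dich}

\paragraph{No quadratic direction}
The classes $\cF_d(\cG)$ are compact and bounded in norm uniformly in $d$. So it suffices to prove Lemma~\ref{lem:unique} for them. Compactness of $\cG$ makes the Hermite tails uniformly small, so Steps 1--3 of Section~\ref{app:unique} apply. It also shows that the limits have the form $g^\sharp(t)=G^\sharp(At)$, where $G\in\cG$ and $At$ lists the inner products of $t$ with $m$ orthonormal elements of $\cA_1$. The same holds for $g'$.

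Apply Lemma~\ref{lem:two}(a) with $H=h^\sharp$, $\delta=0$, $R=8$ and any $n$. For $v\in\ker\Pi$, the third differences of $G^\sharp$ along all small multiples of $Av$ vanish on the unit ball. Hence $\partial_{Av}^3G^\sharp\equiv0$ by analyticity, and so $\partial_{Av}G^\sharp\equiv0$ by assumption. For $|t|\le1$, therefore, $g^\sharp(t)=g^\sharp(\Pi t)$, which is within $3\|h\|/n$ of $h^\sharp(\Pi t)$. The same holds for $g'$. Letting $n\to\infty$ gives $g=g'$.

\paragraph{A family of models}
Let $\psi_1,\dots,\psi_\ell$ be centred orthonormal functions and $0\le\tau\le\sqrt V$. With independent standard Gaussians $E_j$, put
\[
Z_j=\sqrt{\tau^2/V}\,\psi_j(\bX)+\sqrt{1-\tau^2/V}\,E_j,\qquad Y'=g(\bX).
\]
This is an instance of scenario 2, because every joint law of $(\bZ,\bX)$ can be generated in the causal order $\bZ\to\bX$. Given $\bX$, the variable $Y$ is Gaussian with variance $V-\tau^2$ and mean $g+\tau\sum_j\xi_j\psi_j$, where $\xi=\bc/\sqrt V$.

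Now use only $\ell+m$ coordinates, written $(x,z)\in\R^{\ell+1}\times\R^{m-1}$. For a unit vector $a\in\R^{\ell+1}$, put $g_a(x,z)=G(\ip ax,z)$. Take a non-zero $K\in L^2(\gamma_m)$ with $\|K\|\le\sqrt V$. Let $\tau=\|K\|$ and $\psi_j=\ip{e_j}{x}K(\ip ax,z)/\tau$, where $(e_j)$ is an orthonormal basis of $a^\perp$. We obtain a model with causal function $g_a$ and regression function
\begin{equation}\label{eq:family}
h_{a,\xi}=g_a+\ip{\xi}{x}\,K(\ip ax,z),\qquad \xi\text{ uniform on the unit sphere of }a^\perp .
\end{equation}

Finally, fix $\rho\in(0,1)$ and $s=\sqrt{1-\rho^2}$. Let $(a,b)$ be a uniformly random pair of unit vectors with $\ip ab=\rho$, and write
\begin{equation}\label{eq:pair}
b=\rho a+s\xi,\qquad a=\rho b+s\xi' .
\end{equation}
The pairs $(a,\xi)$ and $(b,\xi')$ have the same law. Each amounts to picking one of the models \eqref{eq:family} at random and then drawing $\bc$.

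\paragraph{A quadratic direction}
After a rotation, $G(u,z)=G_0(z)+uG_1(z)+(u^2-1)G_2(z)$ with $(G_1,G_2)\ne0$. Choose
\[
K(u,z)=s\Big(\frac{G_1(z)}{1+\rho}+\frac{uG_2(z)}{\rho}\Big),
\]
with $\rho$ so close to $1$ that $\|K\|\le\sqrt V$. Substituting \eqref{eq:pair} into \eqref{eq:family} gives
\[
h_{a,\xi}=G_0+\frac{\ip{a+b}{x}}{1+\rho}\,G_1+\frac{\ip ax\ip bx-\rho}{\rho}\,G_2 .
\]
This is symmetric in $a$ and $b$, so it equals $h_{b,\xi'}$. Hence both models produce the same $P_{\bX,Y}$. But
\[
\|g_a-g_b\|^2=2(1-\rho)\|G_1\|^2+4(1-\rho^2)\|G_2\|^2=:4\kappa^2
\]
is positive and independent of $\ell$. Every estimate is at distance at least $\kappa$ from $g_a$ or from $g_b$. By symmetry, the average probability of an error of at least $\kappa$ is at least $1/2$, and the same then holds in some fixed model. \qed

\paragraph{The lower bound mentioned after Theorem~\ref{thm:shift}}
For a large sample size $S$, put $R^2=2\log(20S)$. Use the last construction with $G(u)=u/R$ and $\rho=1/2$, so that $\sup_{|t|\le1}|g_a^\sharp(t)-g_b^\sharp(t)|=1/R$. Now clip $g_a$ to $[-1,1]$. This affects only inputs with $|\ip ax|>R$, so it changes the law of $S$ samples by at most $1/10$ in total variation. By \eqref{eq:point}, it changes $g_a^\sharp$ by $o(1/R)$ on the unit ball. So in some model with $|g|\le1$, any given estimator of $g^\sharp$ has uniform error at least $1/(3R)$ with probability at least $2/5$.

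\subsection{Proof of Theorem~\ref{thm:pen}}

We may assume that $J:=\partial_uG$, the derivative in the first argument, is non-zero. Use the models \eqref{eq:family} with $K=\sqrt VJ/\|J\|$. For the pair \eqref{eq:pair}, write $h=h_{a,\xi}=g_a+\eta$ and $h'=h_{b,\xi'}=g_b+\eta'$.

Expand $G=\sum_kG_k(z){\rm He}_k(u)/\sqrt{k!}$, so that $\|J\|^2=\sum_kk\|G_k\|^2$. Then
\[
\|g_a-g_b\|^2=2\sum_k(1-\rho^k)\|G_k\|^2\le2s^2\|J\|^2 .
\]
We have $\ip{\eta}{g_a}=0$. Gaussian integration by parts in the direction $\xi$ gives
\[
\ip{\eta}{g_b}=\frac{s\sqrt V}{\|J\|}\sum_kk\rho^{k-1}\|G_k\|^2\ge\tfrac12s\sqrt V\|J\|
\]
when $s$ is small. The same holds for $\eta'$ with $a$ and $b$ exchanged. Fix such an $s$ with $s\|J\|\le\sqrt V/4$. Then
\[
\ip{h-h'}{g_a-g_b}\le2s^2\|J\|^2-s\sqrt V\|J\|\le-\tfrac12s\sqrt V\|J\|,\qquad\|h-h'\|\le3\sqrt V .
\]

Up to an additive constant, the objective is $\|h-f\|^2+\Omega(f)$. Let $f$ and $f'$ be minimizers for $h$ and $h'$. Comparing each with the other and adding the two inequalities cancels the penalty, and leaves $\ip{h-h'}{f-f'}\ge0$. By Cauchy--Schwarz,
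\[
\|f-g_a\|+\|f'-g_b\|\ge s\|J\|/6=:2\kappa .
\]
So for each pair $(a,b)$, at most one of the two problems has a minimizer at distance less than $\kappa$ from its causal function. Averaging over $(a,b)$ proves the theorem. \qed

\end{document}
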